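\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\hat\Sigma}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf A Cubic Barrier for Rank Recovery by Convex Spectral Penalties in Matrix Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case order of the rank error of nuclear norm penalized matrix discriminant analysis when the rank $r$ of the $p\times q$ discriminant grows. Consider balanced Gaussian classes with separation bounded below, a well-conditioned covariance, comparable nonzero singular values and an irrepresentable condition with a fixed margin. If $n\gg r(p+q)$, a suitably tuned estimate has rank error $O(\{r^3(p+q)/n\}^{1/2})$. If moreover $5r\le\min(p,q)$ and $n\ll r^3(p+q)$, we construct such a model in which every convex orthogonally invariant penalty, even one chosen from the data, either overestimates the rank by this order or loses the estimation rate. The covariance in this model is arbitrarily close to the identity, and its irrepresentable matrix is zero. Thus least squares with these penalties needs $r^3(p+q)$ observations in the worst case to be both accurate and of the correct rank, however far apart the classes are.
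\end{abstract}

\section{Introduction}

When images are classified by a linear rule, the rank of the coefficient matrix counts the row and column patterns that distinguish the classes. It is therefore natural to ask whether a fitted rank can be trusted. Building on the least squares form of linear discriminant analysis (LDA) used by \citet{mai2012}, \citet{hu2020} estimated a $p\times q$ discriminant matrix of rank $r$ with a nuclear norm penalty. Their risk bound is useful once the sample size $n$ exceeds $r(p+q)$ by logarithmic factors. Their rank consistency theorem needs an irrepresentable condition and growth conditions that force $n\gg pq\min(p,q)^3$. This leaves open how far the second sample size can be lowered toward the first.

Several related results are available for regression. For the Lasso, mutual incoherence excludes false inclusions at any signal strength \citep{wainwright2009}. For the nuclear norm, \citet{bach2008} introduced the irrepresentable condition and proved rank consistency in fixed dimension, and \citet{vaiter2018} extended this to partly smooth penalties. \citet{cpw2012} accounted for the curvature of the set of low-rank matrices in their sufficient conditions for latent graphical models. On the negative side, \citet{su2017} showed that shrinkage causes false discoveries on the Lasso path, and \citet{bellec2018} gave lower bounds on the prediction error of convex estimators.

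In this paper, we show that the rank is substantially harder to recover than the matrix. Under the conditions listed in the abstract, the nuclear norm estimate has relative error $O(\{r(p+q)/n\}^{1/2})$. Its worst-case rank error is $r$ times this rate, and so vanishes only when $n$ reaches the order $r^3(p+q)$. No convex penalty of the singular values improves this order at the same accuracy. The reason is that a convex penalty must shrink all $r$ signal components. A small perturbation of the covariance can collect this shrinkage into a few directions tangent to the rank-$r$ matrices, where curvature turns it into new singular values. The irrepresentable condition is a first-order condition and does not detect this effect.

The closest works are \citet{lee2015} and \citet{mcrae2024}, both on trace regression. The former gives a non-asymptotic sufficient condition for exact rank recovery. The latter proves, for nearly isometric designs, that the fitted rank is at most $(1+25a^2)r$, where $a\le1/16$ is the restricted isometry constant plus the ratio of noise to tuning parameter. Both compare dual variables, and our upper bound uses this idea. We add three things. First, we give a lower bound that holds even though the irrepresentable condition is satisfied, simultaneously for all convex spectral penalties. We know of no earlier bound of this kind. Second, our matching upper bound decreases with the signal strength and remains informative when exact recovery fails. Third, we show that the nuclear norm overestimates the rank even with independent pixels, throughout a tuning range that contains the usual choice.

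\section{Method}

We write $\ip{A}{B}=\mathrm{tr}(A^\T B)$ and $d=p+q$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Covariances are operators on $\mathbb R^{p\times q}$, and $\|B\|_\Sigma^2=\ip{B}{\Sigma B}$.

We condition on the labels. There are $n_g\ge1$ observations $X_i\sim N(\mu_g,\Sigma)$ in class $g=1,2$, all independent, and $n=n_1+n_2$. Set $y_i=-n/n_1$ in class 1 and $y_i=n/n_2$ in class 2. For a penalty $R$, consider
\begin{equation}\label{est}
(\hat\beta_0,\hat B)\in\argmin_{\beta_0,B}\ \frac1{2n}\sum_{i=1}^n\big(y_i-\beta_0-\ip{X_i}{B}\big)^2+R(B).
\end{equation}
The estimator of \citet{hu2020} uses $R=\omega\|\cdot\|_*$ with $\omega>0$. Define
\[
\delta=\mu_2-\mu_1,\quad \Omega=\Sigma^{-1},\quad \bar B=\Omega\delta,\quad \Delta=\|\bar B\|_\Sigma,\quad \pi=\frac{n_1n_2}{n^2},\quad h=1+\pi\Delta^2 .
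\]
Thus $\bar B$ is Fisher's direction and $\Delta$ is the Mahalanobis distance. Let $\hat\delta$ be the difference of the sample means and $\hS$ the within-class scatter divided by $n$. After the intercept is eliminated, the loss in \eqref{est} equals, up to a constant,
\begin{equation}\label{loss}
\tfrac12\|B\|_{\hS}^2+\tfrac\pi2\ip{\hat\delta}{B}^2-\ip{\hat\delta}{B}.
\end{equation}
With $(\Sigma,\delta)$ in place of $(\hS,\hat\delta)$, its minimizer is $B_0=\bar B/h$. We measure accuracy by
\[
\err(\hat B)=\|\hat B-B_0\|_F/\|B_0\|_F .
\]

\section{Theory}

Let $B_0$ have rank $1\le r<\min(p,q)$ and singular vector matrices $U_0,V_0$, and put $M=U_0V_0^\T$. Let $P_\perp B=(I-U_0U_0^\T)B(I-V_0V_0^\T)$ and $P_T=I-P_\perp$. The range $T$ of $P_T$ is the tangent space to the rank-$r$ matrices at $B_0$, and its members have rank at most $2r$. Subscripts $T$ and $\perp$ denote blocks of an operator. We use two assumptions.
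\begin{itemize}
\item[(A1)] The eigenvalues of $\Sigma$ lie in a fixed interval $[\lambda_l,\lambda_u]\subset(0,\infty)$.
\item[(A2)] The matrix $\Lambda=(\Omega_{\perp\perp})^{-1}\Omega_{\perp T}M$ satisfies $\|\Lambda\|_2\le1-\gamma$ for a fixed $\gamma>0$.
\end{itemize}
Condition (A1) concerns the within-class covariance, whereas \citet{hu2020} bound the overall second moment. It therefore allows any separation $\Delta$. Condition (A2) is their irrepresentable condition with an explicit margin.

Put $s=\sigma_r(\bar B)$ and $\nu^2=1/n_1+1/n_2+\Delta^2/n$. The relevant noise-to-signal ratios are
\begin{equation}\label{eta}
\eta=\frac{\nu\sqrt d}{s},\qquad
\eta_0=\frac{\nu\sqrt{rd}}{\Delta}=\Big\{\frac{rd}{n}\Big(1+\frac1{\pi\Delta^2}\Big)\Big\}^{1/2}.
\end{equation}
By (A1), $\lambda_l\eta_0^2\le\eta^2\le\lambda_u\{\sigma_1(B_0)/\sigma_r(B_0)\}^2\eta_0^2$. In particular $\eta^2\ge\lambda_l rd/n$ for every $\Delta$. Unlike in regression, increasing the signal cannot make this ratio arbitrarily small.

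\begin{definition}
A convex spectral penalty is a proper convex function $R:\mathbb R^{p\times q}\to(-\infty,\infty]$ with $R(OBO')=R(B)$ for all orthogonal $O,O'$.
\end{definition}

Examples are the nuclear, Schatten and Ky Fan norms, the spectral elastic net, constraints on any of these, and their nonnegative combinations.

\begin{definition}
A model is $\rho$-flat if the eigenvalues of $\Omega$ lie in $[1-\rho,1+\rho]$, $\Lambda=0$, and the nonzero singular values of $B_0$ are equal.
\end{definition}

We begin with the upper bound. All proofs are in Appendix B.

\begin{theorem}\label{upper}
Assume (A1) and (A2). Let $R=\omega\|\cdot\|_*$ and $\tau=\omega/\sigma_r(B_0)$. There are $C_0,C,c>0$, depending only on $\lambda_l,\lambda_u,\gamma$, such that with probability at least $1-Ce^{-cd}$, every solution of \eqref{est} with $C_0\eta\le\tau\le c$ satisfies
\[
|\rank(\hat B)-r|\le Cr\tau,\qquad \err(\hat B)\le C\tau .
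\]
\end{theorem}

With $\tau=C_0\eta$, the rank error is $O(r\eta)$, and it is zero when $r\eta$ is small. Our main result shows that the factor $r$ cannot be removed by changing the tuning or the convex spectral penalty.

\begin{theorem}\label{lower}
For each $\rho\in(0,1/20]$ there are $C,c>0$ with the following property. Let $n_1,n_2,p,q,r$ and $\Delta>0$ satisfy
\begin{equation}\label{range}
5r\le\min(p,q),\qquad C/r\le\eta_0\le c .
\end{equation}
Then there is a $\rho$-flat model with these parameters in which the following holds with probability at least $1-Ce^{-cd}$. For all convex spectral penalties $R$ simultaneously, every solution of \eqref{est} with
\[
\rank(\hat B)<r+cr\eta_0
\]
satisfies
\begin{equation}\label{bad}
\err(\hat B)\ge\max\big\{c\eta_0^{1/2},\ 1-Ch\eta_0^{1/2}\big\}.
\end{equation}
If $R=\omega\|\cdot\|_*$ with any $\omega>0$, such a solution also satisfies
\begin{equation}\label{orth}
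|\ip{\hat B}{B_0}|\le C\eta_0^{1/2}\|\hat B\|_F\|B_0\|_F .
\end{equation}
\end{theorem}

One event serves for all penalties, so $R$ may be selected by an information criterion, by cross-validation, or by an oracle that knows $B_0$. Some accuracy requirement is unavoidable, since a heavy penalty returns zero. When $h$ is bounded and $\eta_0\to0$, \eqref{bad} says that a solution without the extra components is asymptotically no better than zero. For the nuclear norm the classifier fails as well. By \eqref{orth} and $\rho$-flatness, the standardized distance $|\ip{\hat B}{\delta}|/\|\hat B\|_\Sigma$ between the projected classes is at most $(2\rho+C\eta_0^{1/2})\Delta$ for every such $\hat B\ne0$.

The next result shows that correlation between pixels is not needed.

\begin{theorem}\label{diag}
For each $\rho\in(0,1/20]$ there are $C,c>0$ such that, under \eqref{range}, some $\rho$-flat model with the given parameters and with diagonal $\Sigma$ has the following property. With probability at least $1-Ce^{-cd}$, every solution of \eqref{est} with $R=\omega\|\cdot\|_*$ and $0<\omega\le c\eta_0^{1/3}\sigma_r(B_0)$ has rank at least $r+cr\eta_0$.
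\end{theorem}

Theorems \ref{upper} and \ref{lower}, together with \eqref{eta}, give the sample size threshold.

\begin{corollary}
Let $d\to\infty$, $n/(rd)\to\infty$ and $5r\le\min(p,q)$, with $\pi\Delta^2$ bounded away from zero.
\begin{itemize}
\item[(i)] Suppose $n/(r^3d)\to\infty$, (A1) and (A2) hold, and $\sigma_1(B_0)/\sigma_r(B_0)$ is bounded. With probability tending to one, the nuclear norm estimate with $\tau=C_0\eta$ has rank $r$ and error $O\{(rd/n)^{1/2}\}$.
\item[(ii)] Suppose $n/(r^3d)\to0$, and fix $\rho\in(0,1/20]$. There are $\rho$-flat models in which every estimator \eqref{est} with a convex spectral penalty and error $o_p\{(rd/n)^{1/4}\}$ satisfies, with probability tending to one,
\[
\rank(\hat B)-r\ge c(r^3d/n)^{1/2}\to\infty .
\]
If $\pi\Delta^2$ is bounded, or the penalty is the nuclear norm, this holds for every such estimator with error $o_p(1)$.
\end{itemize}
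\end{corollary}

\begin{remark}
The barrier is not information-theoretic. In a $\rho$-flat model, Theorem \ref{upper} with $\tau=C_0\eta$ gives $\|\hat B-B_0\|_2\le C\eta_0\sqrt r\,\sigma_r(B_0)$. If $\pi\Delta^2$ is bounded below and $n\gg r^2d$, counting the singular values of $\hat B$ above $\sigma_1(\hat B)/2$ therefore recovers $r$. For $r^2d\ll n\ll r^3d$, this familiar thresholding step achieves what no convex spectral penalty can.
\end{remark}

\section{Examples}

We now construct the models in Theorems \ref{lower} and \ref{diag}. Let $K$ be a large constant depending on $\rho$, chosen in the proofs. Let $2k$ be the largest power of $4$ not exceeding $r\eta_0/K$. The constants in \eqref{range} ensure that $2\le k\le r/8$. Let $\mathcal S$ be the space of matrices supported on the leading $(r+2k)\times(r+2k)$ block.

Each example specifies a rank-$r$ partial isometry $M\in\mathcal S$, a matrix $J\in\mathcal S\cap T$, and a precision operator $\Omega$ that is the identity on $\mathcal S^\perp$. We take $\mu_1=0$ and $\mu_2=s\Sigma M$ with $s=\Delta/\|M\|_\Sigma$. Then $\bar B=sM$ and $\eta_0/2\le\eta\le2\eta_0$, so
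\begin{equation}\label{k}
K/\eta\le r/k\le16K/\eta .
\end{equation}

\subsection{A rank-two perturbation of the identity}\label{ex1}

With $e_i$ denoting coordinate vectors, let
\[
M=\sum_{i=1}^re_ie_i^\T,\qquad J=\sum_{i=1}^{2k}(e_ie_{r+i}^\T+e_{r+i}e_i^\T),
\]
\[
\Omega D=D-\frac{\rho}{2\sqrt{kr}}\big(\ip DJM+\ip DMJ\big).
\]
Since $M/\sqrt r$ and $J/\sqrt{4k}$ are orthonormal, $\Omega$ has eigenvalues $1$ and $1\pm\rho$. Both matrices lie in $T$, so $\Omega_{\perp T}=0$ and the model is $\rho$-flat. Within each class, $P_TX$ and $P_\perp X$ are even independent.

For $a>0$ and $t\ge0$, the matrix $aM+tJ$ consists of $2k$ blocks $\left(\begin{smallmatrix}a&t\\t&0\end{smallmatrix}\right)$ and a block $aI_{r-2k}$. Apart from zeros, its singular values are
\begin{equation}\label{sv}
a+\theta\ \ (2k\text{ times}),\qquad a\ \ (r-2k\text{ times}),\qquad \theta\ \ (2k\text{ times}),
\end{equation}
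where $\theta\ge0$ solves $\theta(a+\theta)=t^2$.

Informally, shrinking each signal singular value by $z$ moves the fit along $J$ by $t\approx\rho z(r/k)^{1/2}/2$. This creates singular values $\theta\approx t^2/s$. A convex spectral penalty cannot shrink small singular values more than large ones, so these survive when $\theta>z$. This happens when $k$ is a small multiple of $rz/s$. Since suppressing the noise forces $z\gtrsim\eta s$, about $r\eta$ spurious values remain. Appendix B makes this argument precise.

\subsection{Independent pixels}\label{ex2}

Let $H_4=I_4-\mathbf 1\mathbf 1^\T/2$. For $m$ a power of $4$, let $H_m$ be its Kronecker power of order $m$, a symmetric orthogonal matrix with entries $\pm m^{-1/2}$. Take the largest such $m$ with $2km\le r$, so that $m\ge4$ and $m>r/(8k)$. Let $u,v\in\mathbb R^m$ be the Kronecker powers of $(1,1,-1,-1)^\T/2$ and $(1,-1,1,-1)^\T/2$. They are orthonormal and fixed by $H_m$. Set
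\[
M=\{(H_m-vv^\T)\otimes H_{2k}\}\oplus I_{r-2k(m-1)}\oplus0,\qquad
J=\{(uv^\T+vu^\T)\otimes H_{2k}\}\oplus0 .
\]
Splitting $\mathbb R^m$ into $\mathrm{span}(u,v)$ and its complement shows that $M$ is a partial isometry of rank $r$, that $J\in T$, and that \eqref{sv} again holds.

For $i,j\le2km$ we have $|J_{ij}/M_{ij}|\le2m^{-1}/(m^{-1/2}-m^{-1})\le4/\sqrt m$. Give these pixels precision $1-\rho\sqrt m\,J_{ij}/(4M_{ij})$, give all others precision $1$, and let the pixels be independent. Then
\begin{equation}\label{OM}
\Omega M=M-(\rho\sqrt m/4)J\in T,
\end{equation}
so $\Lambda=0$ and this model is also $\rho$-flat.

\section{Discussion}

In fixed dimension, the irrepresentable condition essentially decides rank consistency. With growing rank it must be supplemented by a signal condition: in the worst case, the smallest singular value must exceed the noise level $\nu\sqrt d$ by a factor of order $r$. In LDA the noise level grows with the signal, so this becomes a condition on the sample size.

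Our bounds match in order, and we have not optimized their dependence on $\rho$ or $\gamma$. The lower bound concerns the worst covariance, and particular families such as separable covariances may behave better. It does not cover logistic loss, nonconvex penalties, or penalties without orthogonal invariance, such as the adaptive trace norm of \citet{bach2008}.

\appendix
\section{Primary lemmas and propositions}

We assume throughout that $\eta$ is below a small constant, as the theorems permit. Then $rd/n$ is small. Constants $C,c$ may change between lines. We repeatedly use Weyl's inequality $\sigma_{i+j-1}(A+A')\le\sigma_i(A)+\sigma_j(A')$ and the bound
\begin{equation}\label{test}
\sigma_i(A)\le i^{-1/2}\sup\{\ip AF:\rank(F)\le i,\ \|F\|_F\le1\}.
\end{equation}
We may write $n\hS=\sum_{i=1}^{n-2}\xi_i\otimes\xi_i$, where the $\xi_i$ are independent $N(0,\Sigma)$ matrices, independent of $\hat\delta$.

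We first recall three Gaussian bounds. Parts (i) and (ii) follow from Gaussian comparison and concentration \citep{ds2001}. Part (iii) is the matrix deviation inequality \citep{liaw2017}.

\begin{proposition}\label{gauss}
(i) A centered Gaussian $p\times q$ matrix $A$ with covariance at most $v^2I$ satisfies $\mathrm E\|A\|_2\le v\sqrt{2d}$, and $\|A\|_2\le3v\sqrt d$ with probability at least $1-e^{-d}$.

(ii) A standard Gaussian $a\times b$ matrix $A$ with $a\ge b$ satisfies $\sigma_b(A)\ge\sqrt a-\sqrt b-u$ with probability at least $1-e^{-u^2/2}$.

(iii) Let $A\in\mathbb R^{a\times b}$ and $g\in\mathbb R^b$ be standard Gaussian, and let $S\subset\mathbb R^b$ be bounded and symmetric. With probability at least $1-2e^{-u^2}$,
\[
\sup_{x\in S}\big|\|Ax\|-\sqrt a\|x\|\big|\le C\Big(\mathrm E\sup_{x\in S}\ip gx+u\sup_{x\in S}\|x\|\Big).
\]
\end{proposition}

The next lemma controls the sampling error, including the dependence between covariates and residuals.

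\begin{lemma}\label{event}
Assume (A1) and put $W=\hat\delta-\hS\bar B$. On an enlarged probability space, $W=\hat\nu\Sigma^{1/2}G+\zeta\delta$, where $G$ is standard Gaussian and $\hat\nu,\zeta$ are random scalars. On an event $\mathcal E$ of probability at least $1-Ce^{-d}$,
\begin{gather}
\hat\nu\ge\nu/2,\qquad \|W\|_2+\|\Omega W\|_2\le C\eta s,\label{W}\\
\big|\|D\|_{\hS}-\|D\|_\Sigma\big|\le C\eta r^{-1/2}\|D\|_*\quad\text{for all }D,\label{dev}\\
|\ip{D}{(\hS-\Sigma)D'}|\le C\eta\|D\|_F\|D'\|_F\quad\text{if }\rank(D),\rank(D')\le5r.\label{rip}
\end{gather}
\end{lemma}

\begin{proof}
Apply Proposition \ref{gauss}(iii) with $a=n-2$, $u=\sqrt d$ and $S=\Sigma^{1/2}\{D:\|D\|_*\le1\}$, bounding the expectation by part (i). Since $\sqrt n-\sqrt{n-2}\le2/\sqrt n$ and $d/n\le C\eta^2/r$, this gives \eqref{dev}. Polarization gives \eqref{rip}.

Let $a_i=\ip{\xi_i}{\bar B}/\Delta$, and let $a_i'$ be new independent standard normal variables. The matrices $\xi_i'=\xi_i+(a_i'-a_i)\delta/\Delta$ are $N(0,\Sigma)$ and independent of the $a_i$. Moreover,
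\[
W=(\hat\delta-\delta)-\frac\Delta n\sum_ia_i\xi_i'+\zeta\delta,\qquad \zeta=1-\frac1n\sum_ia_i(a_i-a_i').
\]
Given the $a_i$, the matrix $W-\zeta\delta$ is $N(0,\hat\nu^2\Sigma)$ with $\hat\nu^2=1/n_1+1/n_2+\Delta^2\sum_ia_i^2/n^2$. By Bernstein's inequality, $\nu/2\le\hat\nu\le2\nu$ and $|\zeta|\le C\sqrt{d/n}$ with probability at least $1-Ce^{-d}$. Now \eqref{W} follows from Proposition \ref{gauss}(i), because $\|\delta\|_F+\|\bar B\|_F\le C\Delta$ and $\Delta\sqrt{d/n}\le\eta s$.
\end{proof}

Call two matrices \emph{aligned} if they have singular value decompositions with common singular vectors and with both lists of singular values nonincreasing. Von Neumann's inequality states that $\ip AB\le\sum_i\sigma_i(A)\sigma_i(B)$, with equality exactly for aligned pairs \citep{lewis1995}. The singular values of aligned matrices add. The rescaling below is a matrix version of the one in \citet{mai2013}.

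\begin{lemma}\label{align}
Let $\hat B$ solve \eqref{est} with a convex spectral penalty. Suppose either that $R=\omega\|\cdot\|_*$ with $\omega>0$, or that $\mathcal E$ holds and $\rank(\hat B)\le2r$. Then $\hat B=\hat cB$, where
\[
\hat c=(1+\pi\ip{\hat\delta}{B})^{-1}\in(0,1],
\]
and $B$ is aligned with $Z=\hat\delta-\hS B$. For the nuclear norm, $B$ minimizes
\begin{equation}\label{Q}
\tfrac12\|B\|_{\hS}^2-\ip{\hat\delta}{B}+\lambda\|B\|_*
\end{equation}
with $\lambda=\omega/\hat c$. Any minimizer of \eqref{Q} has $\|Z\|_2\le\lambda$, $\ip ZB=\lambda\|B\|_*$, and $\sigma_i(Z)=\lambda$ for $i\le\rank(B)$.
\end{lemma}

\begin{proof}
Put $\hat c=1-\pi\ip{\hat\delta}{\hat B}$. By \eqref{loss}, $A=\hat c\hat\delta-\hS\hat B$ is a subgradient of $R$ at $\hat B$. Invariance gives $\ip{A}{O\hat BO'}\le\ip{A}{\hat B}$ for all orthogonal $O,O'$. Hence $A$ and $\hat B$ are aligned and $\ip{A}{\hat B}\ge0$. Also,
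\[
\hat c(1-\hat c)/\pi=\hat c\ip{\hat\delta}{\hat B}=\|\hat B\|_{\hS}^2+\ip A{\hat B}.
\]
If $\hat B\ne0$, the right side is positive under either hypothesis, so $0<\hat c<1$. If $\hat B=0$, then $\hat c=1$. Take $B=\hat B/\hat c$, so that $Z=A/\hat c$. The remaining assertions follow from the optimality condition $Z\in\lambda\partial\|B\|_*$.
\end{proof}

The following quadratic growth inequality brings in the signal strength.

\begin{lemma}\label{growth}
If $\lambda>0$ and $\|Z\|_2\le\lambda$, then $\|P_TZ-\lambda M\|_F^2\le(4\lambda/s)\ip{\lambda M-Z}{\bar B}$.
\end{lemma}

\begin{proof}
By homogeneity take $\lambda=1$. With $u_i,v_i$ the columns of $U_0,V_0$,
\[
\|P_TZ-M\|_F^2\le\|ZV_0-U_0\|_F^2+\|Z^\T U_0-V_0\|_F^2\le4\sum_{i=1}^r(1-u_i^\T Zv_i).
\]
Each summand is nonnegative, so we may multiply it by $\sigma_i(\bar B)/s\ge1$.
\end{proof}

We next construct a dual certificate by conditioning, as \citet{wainwright2009} does for the Lasso.

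\begin{lemma}\label{cert}
Assume (A1) and (A2). There is $C_1\ge1$ such that, with probability at least $1-Ce^{-d}$, for every $\lambda\ge C_1\eta s$ some $B^\circ\in T$ and $Z^\circ=\hat\delta-\hS B^\circ$ satisfy
\[
\|B^\circ-\bar B\|_F\le C\lambda\sqrt r,\qquad P_TZ^\circ=\lambda M,\qquad\|P_\perp Z^\circ\|_2\le(1-\gamma/2)\lambda .
\]
\end{lemma}

\begin{proof}
As $n-2\ge\dim T$, the operator $\hS_{TT}$ is almost surely invertible. Put
\[
B_1=\hS_{TT}^{-1}P_T\hat\delta,\qquad B_2=\hS_{TT}^{-1}M,\qquad B^\circ=B_1-\lambda B_2 .
\]
On $\mathcal E$, the eigenvalues of $\hS_{TT}$ lie in $[\lambda_l/2,2\lambda_u]$. Hence $\|B_2\|_F\le C\sqrt r$ and $\|B_1-\bar B\|_F\le C\|P_TW\|_F\le C\eta s\sqrt r$. This proves the first two assertions. It also gives $\|B_1\|_{\hS}\le C\Delta$ and $\|B_2\|_{\hS}\le C\sqrt r$.

Let $L=P_\perp-\Sigma_{\perp T}\Sigma_{TT}^{-1}P_T$. Block inversion gives $\Sigma_{\perp T}\Sigma_{TT}^{-1}M=-\Lambda$, so
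\[
P_\perp Z^\circ=-\lambda\Lambda+L(\hat\delta-\hS B_1)+\lambda L\hS B_2 .
\]
Since $L\Sigma P_T=0$, we have $L\delta=0$, and $(L\hat\delta,(L\xi_i)_i)$ is independent of $(P_T\hat\delta,(P_T\xi_i)_i)$. Given the latter variables, $L(\hat\delta-\hS B_1)$ and $L\hS B_2$ are centered Gaussian. Their covariances are the Schur complement $L\Sigma L^\T\preceq\lambda_uI$ multiplied, respectively, by
\[
1/n_1+1/n_2+\|B_1\|_{\hS}^2/n\qquad\text{and}\qquad\|B_2\|_{\hS}^2/n .
\]
Apply Proposition \ref{gauss}(i) conditionally and intersect with $\mathcal E$. This gives $\|P_\perp Z^\circ\|_2\le(1-\gamma)\lambda+C\eta s+C\eta\lambda$ for all $\lambda$ at once. Take $C_1$ large and $\eta$ small.
\end{proof}

The last lemma applies to both examples. There $\min(p,q)\ge5r$. Proposition \ref{gauss}(ii), applied to a $\max(p,q)\times4r$ submatrix of $G$ or $G^\T$, shows that
\[
\mathcal E'=\mathcal E\cap\{\sigma_{4r}(G)\ge c\sqrt d\}
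\]
has probability at least $1-Ce^{-cd}$. \emph{In this lemma and in the proofs of Theorems \ref{lower} and \ref{diag}, we divide $\bar B,\hat\delta,W,\hat\nu,B,Z$ and $\lambda$ by $s$ and keep the same symbols.} Thus $\bar B=M$ and $\|W\|_2+\|\Omega W\|_2\le C\eta$.

\begin{lemma}\label{common}
In either example, suppose that $\mathcal E'$ holds, that $\rank(B)<r+k$, and that $B$ is aligned with $Z=\hat\delta-\hS B$. Put
\[
E=M-B,\quad x=\|E\|_F/\sqrt r,\quad z=\ip ZM/r,\quad Y=B+Z,\quad z_0=\sigma_{r+k}(Z)=\sigma_{r+k}(Y).
\]
The following hold with absolute constants, for every $F$ of rank at most $3r$.
\begin{itemize}
\item[(a)] $Y=M+(I-\Omega)Z+\Omega W+N$, where $|\ip NF|\le C\eta x\sqrt r\|F\|_F$.
\item[(b)] $\ip ZE\ge r(3x^2/4-C\eta^2)$, $x\le3$, and $|\ip ZF|\le7\sqrt r\|F\|_F$.
\item[(c)] $z\ge c(z_0+\eta+x^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\rank(E)\le3r$ and
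\begin{equation}\label{Z}
Z=\Sigma E+W+(\hS-\Sigma)E .
\end{equation}
Applying $\Omega$ gives the identity in (a) with $N=\Omega(\hS-\Sigma)E$. Since $\Omega F-F\in\mathcal S$, we have $\rank(\Omega F)\le5r$, and \eqref{rip} gives the bound on $N$.

The eigenvalues of $\Sigma$ lie in $[20/21,20/19]$. For small $\eta$, \eqref{W}, \eqref{rip} and \eqref{Z} therefore give
\[
|\ip ZF|\le(2x+C\eta)\sqrt r\|F\|_F,\qquad \ip ZE\ge r(0.9x^2-C\eta x)\ge r(3x^2/4-C\eta^2).
\]
The first inequality and \eqref{test} imply $\max(z,z_0)\le2x+C\eta$. Alignment gives $\ip ZB\ge z_0\|B\|_*$, and $\|B\|_*\ge\ip BM\ge r(1-x)$. As $M=B+E$, we obtain
\begin{equation}\label{zlow}
z\ge z_0(1-x)_++3x^2/4-C\eta^2 .
\end{equation}
In particular $3x^2/4\le2x+C\eta$, so $x\le3$. This proves (b) and shows that $z_0\le7$.

The representation in Lemma \ref{event} gives $\Omega W-\hat\nu G\in\mathcal S$. By (a), $Y-N-\hat\nu G$ then belongs to $\mathcal S$ and has rank at most $r+2k$. Since $3r+3k\le4r$, Weyl's inequality, (a) and \eqref{test} yield
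\[
c\eta\le\hat\nu\sigma_{4r}(G)\le\sigma_{r+k}(Y)+\sigma_r(N)\le z_0+C\eta x .
\]
Hence there is an absolute $x_0\in(0,1/2]$ such that $x\le x_0$ implies $z_0\ge c\eta$. In that case \eqref{zlow} gives $z\ge z_0/4+3x^2/4$ for small $\eta$, which proves (c). If $x>x_0$, then \eqref{zlow} gives $z\ge x^2/2\ge x_0^2/2$, and (c) follows from $z_0\le7$.
\end{proof}

\section{Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
Work on the events of Lemmas \ref{event} and \ref{cert}. We first study \eqref{Q} when $\ell=\lambda/s$ lies in $[C_1\eta,c_1]$, for a small constant $c_1$.

\emph{Step 1: comparison with the certificate.} Any matrix in $T^\perp$ of spectral norm at most $\gamma\lambda/2$ can be added to $Z^\circ$ without raising its norm above $\lambda$. Thus, for every $B$,
\begin{equation}\label{slack}
\lambda\|B\|_*-\ip{Z^\circ}B\ge(\gamma\lambda/2)\|P_\perp B\|_* .
\end{equation}
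Up to a constant, \eqref{Q} is $\|B-B^\circ\|_{\hS}^2/2$ plus the left side of \eqref{slack}. Since $\hS_{TT}$ is positive definite, a minimizer exists.

Let $B$ be any minimizer. Put $Z=\hat\delta-\hS B$, $D=B^\circ-B$ and $b=\|P_TZ-\lambda M\|_F$. Then $Z-Z^\circ=\hS D$, so
\[
\|D\|_{\hS}^2+\ip{Z-Z^\circ}B=\ip{Z-Z^\circ}{\bar B}+\ip{Z-Z^\circ}{B^\circ-\bar B}\le-\frac{sb^2}{4\lambda}+Cb\lambda\sqrt r .
\]
Here we used Lemmas \ref{growth} and \ref{cert} and the fact that $\bar B,B^\circ\in T$. Maximizing over $b$ and using \eqref{slack} gives
\begin{equation}\label{key}
\|D\|_{\hS}^2+(\gamma\lambda/2)\|P_\perp D\|_*\le Cr\ell\lambda^2 .
\end{equation}

\emph{Step 2: rank and error.} Suppose $\rank(B)\ge r+j$ with $1\le j\le r$. Then $\sigma_{r+j}(Z)=\lambda$, while $\sigma_{r+1}(Z^\circ)\le(1-\gamma/2)\lambda$. Hence $\sigma_j(\hS D)\ge\gamma\lambda/2$. For $F$ of rank at most $r$,
\[
\ip{\hS D}F\le\|D\|_{\hS}\|F\|_{\hS}\le C\lambda\sqrt{r\ell}\,\|F\|_F .
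\]
By \eqref{test}, $j\le Cr\ell$. For small $c_1$ this excludes $j=r$, and so $\rank(B)\le r+Cr\ell\le2r$.

By \eqref{key}, $\|D\|_*\le\sqrt{2r}\|D\|_F+Cr\ell\lambda$. Inserting this in \eqref{dev} and absorbing the term $C\eta\|D\|_F$ gives $\|D\|_F\le C\lambda\sqrt{r\ell}$. Therefore
\begin{equation}\label{frob}
\|B-\bar B\|_F\le C\lambda\sqrt r\le C\ell\|\bar B\|_F .
\end{equation}
The Eckart--Young theorem gives $\{r-\rank(B)\}s^2\le\|B-\bar B\|_F^2$, so $r-\rank(B)\le Cr\ell^2$.

\emph{Step 3: return to $\omega$.} By optimality, \eqref{rip} and \eqref{frob},
\[
\ip{\hat\delta}B=\|B\|_{\hS}^2+\lambda\|B\|_*=\Delta^2\{1+O(\ell)\},
\]
because $\lambda\|B\|_*\le\ell s\sqrt{2r}\|B\|_F\le C\ell\Delta^2$. Thus $\phi=(1+\pi\ip{\hat\delta}B)/\lambda$ equals $h\{1+O(\ell)\}/\lambda$ in the range considered.

For any $\lambda>0$ and any minimizer $B$ of \eqref{Q}, the matrix $B/\lambda$ minimizes $\|A\|_{\hS}^2/2+\|A\|_*-\ip{\hat\delta}A/\lambda$ over $A$. Adding the optimality inequalities for two distinct values of $\lambda$ shows that $\ip{\hat\delta}{B}/\lambda$ is nonincreasing. Hence $\phi$ is strictly decreasing in $\lambda$, whichever minimizers are chosen.

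A solution of \eqref{est} has $\phi=1/\omega$ by Lemma \ref{align}. Take $C_0=2C_1$ and $c\le c_1/2$. Since $h\omega=\tau s$, our estimate of $\phi$ applies at $\lambda=h\omega/2$ and at $\lambda=2h\omega$. It gives $\phi>1/\omega$ at the first point and $\phi<1/\omega$ at the second. The solution therefore has $\tau/2<\ell<2\tau$ and $h\hat c=1+O(\tau)$. Both conclusions now follow from Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Use the model of Section \ref{ex1} and work on $\mathcal E'$, which does not depend on $R$. Since $k>r\eta_0/(8K)$, it suffices to consider a solution with $\rank(\hat B)<r+k$. Lemmas \ref{align} and \ref{common} apply and give
\[
Y=aM+tJ+\Xi,\qquad a=1+\frac{\rho\ip ZJ}{2\sqrt{kr}},\qquad t=\frac{\rho z}2\sqrt{\frac rk},\qquad\Xi=\Omega W+N .
\]
By Lemma \ref{common}(b), $|a-1|\le7\rho$, so $1/2\le a\le3/2$. By Lemma \ref{common}(a), \eqref{test} and \eqref{k},
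\[
\sigma_{k+1}(\Xi)\le\epsilon:=C\eta+Cx\sqrt{K\eta}.
\]
Let $\theta$ be as in \eqref{sv}. Weyl's inequality gives
\begin{equation}\label{weyl}
\min(a,\theta)=\sigma_{r+2k}(aM+tJ)\le z_0+\epsilon .
\end{equation}

\emph{Step 1: $\theta>a$.} Lemma \ref{common}(c) and $2x\sqrt\eta\le x^2+\eta$ imply
\[
z_0+\epsilon\le C\sqrt K\,z,\qquad t^2\ge\frac{\rho^2Kz^2}{4\eta}\ge c\rho^2Kz,
\]
with absolute constants and $z>0$. If $\theta\le a$, then $\theta=t^2/(a+\theta)\ge t^2/3$. In that case \eqref{weyl} gives $c\rho^2K\le C\sqrt K$, which is false when $K$ is a large multiple of $\rho^{-4}$. Fix such a $K$. From now on constants may depend on $\rho$, and $\eta$ is small in terms of $\rho$. In particular $\epsilon\le C\sqrt\eta<1/2$.

\emph{Step 2: the nuclear norm of $B$ is small.} Since $\theta>a$, \eqref{weyl} gives $z_0\ge a-\epsilon$. Also \eqref{sv} gives $\sigma_{4k+1}(aM+tJ)=a$, so $\sigma_{5k+1}(Y)\le a+\epsilon$. By alignment,
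\[
\sigma_{5k+1}(B)=\sigma_{5k+1}(Y)-\sigma_{5k+1}(Z)\le a+\epsilon-z_0\le2\epsilon .
\]
Using $\|B\|_F\le(1+x)\sqrt r\le4\sqrt r$ and $\rank(B)\le2r$, we obtain
\begin{equation}\label{collapse}
\|B\|_*\le\sqrt{5k}\,\|B\|_F+4r\epsilon\le Cr\sqrt\eta .
\end{equation}
It follows that $x\ge1-\|B\|_*/r\ge1/2$. Lemma \ref{common}(c) then gives $z\ge c$, and so
\begin{equation}\label{t}
t\ge c\sqrt{r/k}\ge c\eta^{-1/2}.
\end{equation}

\emph{Step 3: proof of \eqref{bad}.} In our normalization, $\hat B/\sigma_r(B_0)=h\hat cB$. Put $F=h\hat cB-M$, so that $\err(\hat B)=\|F\|_F/\sqrt r$. By \eqref{collapse} and $\hat c\le1$,
\[
\err(\hat B)\ge-\ip FM/r\ge1-Ch\sqrt\eta .
\]
For the other bound, let $M'=J+\sum_{i=4k+1}^re_ie_i^\T$. This is a partial isometry of rank $r$, so $M'=OMO'$ for some orthogonal $O,O'$. The matrix $M+F$ is aligned with $Y$, and hence $\ip Y{O(M+F)O'}\le\ip Y{M+F}$. Since $\rank(F)\le3r$, Lemma \ref{common}(b) and $\|B\|_F\le4\sqrt r$ give
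\[
\ip Y{M'-M}\le\ip YF-\ip Y{OFO'}\le22\sqrt r\|F\|_F .
\]
The matrix $M'-M=J-\sum_{i\le4k}e_ie_i^\T$ has rank and nuclear norm at most $8k$, and Frobenius norm $\sqrt{8k}$. By Lemma \ref{common}(a), \eqref{k} and \eqref{t},
\[
\ip Y{M'-M}\ge4k(t-a)-C\eta k-C\eta\sqrt{rk}\ge kt\ge c\sqrt{rk}.
\]
Thus $\|F\|_F\ge c\sqrt k$, and $\err(\hat B)\ge c\sqrt\eta$.

\emph{Step 4: proof of \eqref{orth}.} Let $R=\omega\|\cdot\|_*$. If $\lambda\ge2$, then $\sigma_{5k+1}(Z)\le a+\epsilon<\lambda$, so $\rank(B)\le5k$ by Lemma \ref{align}. In this case $\|B\|_*\le\sqrt{5k}\|B\|_F\le C\sqrt{r\eta}\,\|B\|_F$.

If $\lambda<2$, then \eqref{sv} and \eqref{t} give
\[
\sigma_k(B)\ge\sigma_k(Y)-2\ge\sigma_{2k}(aM+tJ)-\epsilon-2\ge t/2 .
\]
Hence $\|B\|_F\ge c\sqrt r$, and \eqref{collapse} again yields $\|B\|_*\le C\sqrt{r\eta}\,\|B\|_F$. Since $|\ip BM|\le\|B\|_*$ and $\|M\|_F=\sqrt r$, this proves \eqref{orth}.
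\end{proof}

\begin{proof}[Proof of Theorem \ref{diag}]
Use the model of Section \ref{ex2} and work on $\mathcal E'$. Suppose a nuclear norm solution has rank less than $r+k$. We show that $\tau=\omega/\sigma_r(B_0)\ge c\eta^{1/3}$. Constants are absolute until $K$ is fixed.

Since $z\le\|Z\|_2\le\lambda$, Lemma \ref{common}(c) gives $\eta\le C\lambda$. Lemma \ref{common}(b) and $\ip ZE\le\lambda\|E\|_*\le\sqrt3\,\lambda rx$ then give $x\le C\lambda$. Because $\ip{\lambda M-Z}B\le0$, Lemma \ref{growth} yields
\[
\|P_TZ-\lambda M\|_F^2\le4\lambda\ip{\lambda M-Z}E\le8\lambda^2\|E\|_*\le Cr\lambda^3 .
\]
The projection of $P_\perp Z$ on $\mathcal S$ has rank at most $2k$ and spectral norm at most $\lambda$. Also $I-\Omega$ vanishes on $\mathcal S^\perp$ and has norm at most $\rho$. By \eqref{OM},
\[
(I-\Omega)Z=tJ+Q,\qquad t=\rho\lambda\sqrt m/4,\qquad\|Q\|_F\le C\lambda(\sqrt k+\sqrt{r\lambda}).
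\]
Put $y=r\lambda/k$. Then $y\ge cK$ by \eqref{k}, and $t^2\ge\rho^2\lambda y/128$. Lemma \ref{common}(a) gives
\[
B-(M+tJ)=(\Omega W-Z)+(Q+N).
\]
The first term on the right has spectral norm at most $C\lambda$. By \eqref{test}, $x\le C\lambda$ and $\eta\le C\sqrt\lambda$, the second satisfies $\sigma_{k+1}(Q+N)\le C\lambda(1+\sqrt y)$. As $\sigma_{r+k}(B)=0$, Weyl's inequality and \eqref{sv} imply
\[
\min\{1,\rho^2\lambda y/256\}\le\min\{1,t^2/2\}\le\sigma_{r+2k}(M+tJ)\le C\lambda(1+\sqrt y).
\]
Choose $K$ to be a large multiple of $\rho^{-4}$, so that $y\ge1$ and $\rho^2y/256>C(1+\sqrt y)$. The minimum on the left must then equal $1$. Hence $1\le C\lambda\sqrt y\le C(K\lambda^3/\eta)^{1/2}$, that is, $\lambda\ge c\eta^{1/3}$.

Finally, in normalized variables $\ip{\hat\delta}B=\ip{\hS M+W}B\le Cr$, because $x\le3$. Lemma \ref{align} thus gives $1/\hat c\le1+C\pi rs^2\le Ch$. Therefore $\lambda=\omega/(\hat cs)\le C\tau$, and $\tau\ge c\eta^{1/3}$. Decreasing $c$ in the statement completes the proof.
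\end{proof}

\end{document}
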